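# DIFFERENTIABLE SELECTION OF SOLUTIONS OF PARAMETRIC SYSTEMS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an implicit function theorem for parametric constraint systems in finitely many variables that satisfy a linear error bound, uniformly in the parameter. If the data are of class $C^1$, $C^{1,\alpha}$ or $C^{1,1}$, a solution of the same class exists on a full neighborhood of the given parameter. No rank or Slater condition is assumed, and the solution sets need not be convex. For finitely many $C^\infty$ inequalities with such an error bound, we also determine the Jacobian matrices that guarantee a $C^3$ solution: they are those whose cone of singular multipliers is simplicial.

## 1. Introduction

Much of sensitivity analysis rests on choosing a feasible or optimal solution that depends differentiably on the parameter. Luc and Dien [14] proved that, for linear programs with smooth data and compact feasible sets, this can be done locally on a dense open set. Referring to Michael's selection theorem [15], they raised the general question of the existence of differentiable selections. Their open set omits the degenerate parameters, where the active constraints change or the solution set loses dimension.

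Our aim is to obtain selections that remain differentiable across such parameters. We prove a differentiable selection theorem for lower semicontinuous maps with closed values in $R^s$ whose graph is convex up to a vertical error of higher order (Section 2). It applies to every system $F(\omega,x)\in Q$, with $Q$ closed and convex, that satisfies a linear error bound uniformly in $\omega$. Such a system has a local solution as smooth as $F$, up to the class $C^{1,1}$. Consequently, in a problem with uniformly sharp minima, some optimal solution is locally as smooth as the data and the marginal function, up to the same class (Section 3). For finitely many inequalities we characterize the Jacobian matrices for which higher smoothness is also inherited (Section 4).

The error bound follows from Robinson's regularity condition [16], but it also holds in degenerate situations (see [5]). One example is a linear system with a fixed matrix that is solvable for all parameters [6]. Another is the system describing uniformly sharp minima [18], for which Robinson's condition always fails.

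For interval-valued maps our selection theorem is Ilmanen's insertion lemma [8], extended to general moduli in [13]. Together with Fourier–Motzkin elimination, scalar insertion covers linear systems with a constant matrix. Jiang and Luli [9] combine elimination with the Riesz interpolation property of $C^m(R)$, $m\le2$, to treat linear systems with semialgebraic coefficients on the line; see also [10], which uses an interpolation of Nagel and Rudin. We claim no novelty for these cases, or for the failure of Riesz interpolation in higher order. Differentiable selections of convex-valued maps that are themselves differentiable are studied in [1]. General criteria for smooth selections, by finite subsets or by refinement of jets, are given in [3], [11]; they also require convex values. To our knowledge, the selection theorem for $s\ge2$, the resulting implicit function theorem, and the classification of matrices are new.

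## 2. Selections of semiconvex maps

Throughout, $\Omega\subseteq R^r$ is open and $d(x,X)$ is the distance from $x$ to $X$, with $d(x,\emptyset)=\infty$. Balls are closed, and $tB$ is the ball concentric with $B$ and $t$ times as large. We write $\omega_\lambda=(1-\lambda)\omega+\lambda\omega'$ and $x_\lambda=(1-\lambda)x+\lambda x'$ for $0\le\lambda\le1$.

A *modulus* is a continuous, concave, nondecreasing function $\sigma$ on $[0,\infty)$ that vanishes exactly at $0$. Fix one and put $\varphi(t)=t\sigma(t)$. Then

$$k\varphi(t)\le\varphi(kt)\le k^2\varphi(t)\quad(k\ge1),\qquad \varphi(t+t')\le4\varphi(t)+4\varphi(t').\tag{1}$$

For a $C^1$ map $c$ on a convex set, let

$$\|c\|=\sup|Dc|+\sup_{\omega\ne\omega'}\frac{|Dc(\omega)-Dc(\omega')|}{\sigma(|\omega-\omega'|)}.$$

A map is of class $C^{1,\sigma}$ if this quantity is locally finite. Comparing the means of $Dc$ on $[\omega,\omega_\lambda]$ and $[\omega_\lambda,\omega']$ gives

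$$|c(\omega_\lambda)-(1-\lambda)c(\omega)-\lambda c(\omega')|\le\lambda(1-\lambda)\|c\|\varphi(|\omega-\omega'|).\tag{2}$$

The choice $\sigma(t)=t^\alpha$, $0<\alpha\le1$, gives the class $C^{1,\alpha}$. The class $C^1$ is covered too. Indeed, let $\sigma_n$ be moduli for $Dc$ on countably many balls whose interiors cover the domain. Then $c$ is $C^{1,\sigma}$ for $\sigma=\sum2^{-n}\min(\sigma_n,1)$.

Let $M$ be a set-valued map with values in $R^s$. For $x\in M(\omega)$ and $x'\in M(\omega')$, consider the inequality

$$d(x_\lambda,M(\omega_\lambda))\le\lambda(1-\lambda)\big[L\varphi(|\omega-\omega'|)+K\varphi(|x-x'|)\big],\qquad0\le\lambda\le1.\tag{3}$$

We call $M$ *$(L,K)$-semiconvex* on a convex set if (3) holds for all points of the graph over that set. We add "*within $\rho$*" if (3) is required only for $|x|,|x'|\le\rho$. We call $M$ *semiconvex at a point* of its graph if (3) holds, with some constants, for all graph points near that point. This is a variant of Rolewicz's paraconvexity [17], [12]. The term with $K$ permits nonconvex values.

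**Theorem 2.1.** *Let $M$ be a set-valued map from $\Omega$ to $R^s$ with closed values.*

*(a) Suppose that $M$ is semiconvex at $(\omega_0,x_0)$ and that $d(x_0,M(\omega))\to0$ as $\omega\to\omega_0$. Then, for every $\varepsilon>0$, $M$ has a $C^{1,\sigma}$ selection on a neighborhood of $\omega_0$ with values within $\varepsilon$ of $x_0$.*

*(b) Suppose that $M$ is semiconvex at every point of its graph. Then, for every continuous selection $f$ and every continuous $\varepsilon:\Omega\to(0,\infty)$, there is a $C^{1,\sigma}$ selection $x$ on $\Omega$ with $|x-f|\le\varepsilon$. In particular, a $C^{1,\sigma}$ selection on $\Omega$ exists if $M$ is also lower semicontinuous with nonempty convex values.*

The value at $\omega_0$ cannot be prescribed, as $M(\omega)=[|\omega|,\infty)$ shows.

The proof rests on four lemmas. Its scheme, a decomposition at a variable scale followed by induction on dimension, is borrowed from Fefferman and Phong [4]; compare also [3]. Here the diameter of $M(\omega)$ sets the scale, and the dimension is lowered by cutting $M(\omega)$ across a long chord.

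We shall use the following consequence of (1) and (2). If (3) holds for the graph points with $|x-c(\omega)|\le\rho$, then the translated map $M-c$ is $(L',4K)$-semiconvex within $\rho$, where $L'=L+\|c\|+4K(1+\|c\|)^2$. The value $\rho=\infty$ is allowed.

**Lemma 2.1.** *Let $M$ have closed values and be $(L,K)$-semiconvex within $\rho$, where $K\sigma(2\rho)\le1/6$. Suppose that $d(0,M(\omega))\le h(\omega)\le\rho/5$ and $\|h\|<\infty$. Then*

$$M'(\omega)=\{x\in M(\omega):|x|\le2h(\omega)\}$$

*has nonempty compact values and is $(8L+14\|h\|,8K)$-semiconvex.*

*Proof.* We first show that

$$d(y,M'(\omega))\le7(|y|-2h(\omega))_+\qquad\text{for }y\in M(\omega),\ |y|\le\rho.$$

Assume $|y|>2h$. Choose $p\in M(\omega)$ with $|p|\le h$, and set $t=4(|y|-2h)/|y|$. If $t\ge1$, then $|y-p|\le\frac32|y|\le6(|y|-2h)$.

If $t<1$, then (3) gives $y'\in M(\omega)$ within $tK\varphi(\frac32|y|)\le t|y|/4$ of $(1-t)y+tp$. Hence $|y'|\le(1-t/4)|y|=2h$ and $|y'-y|\le\frac74t|y|$. This proves the estimate.

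Now let $x\in M'(\omega)$ and $x'\in M'(\omega')$, and let $\Delta$ be the right side of (3). A point $y\in M(\omega_\lambda)$ nearest to $x_\lambda$ satisfies $|y|\le5\sup h\le\rho$ and $|y-x_\lambda|\le\Delta$. By (2),

$$|y|\le2h(\omega_\lambda)+2\lambda(1-\lambda)\|h\|\varphi(|\omega-\omega'|)+\Delta.$$

The first estimate, applied to $y$, gives the assertion. ∎

**Lemma 2.2.** *Let $M$ have closed values and be $(L,K)$-semiconvex. Let $|v|=a>0$ and $H=v^\perp$. Suppose that $K\sigma(2a)\le1/20$ and that, for all $\omega$,*

$$d(\pm v,M(\omega))\le a/10,\qquad d(0,M(\omega))\le a/45.$$

*Then $d(x,M(\omega)\cap H)\le3d(x,M(\omega))$ for all $x\in H$ with $|x|\le a/45$. In particular, $M\cap H$ is $(3L,3K)$-semiconvex within $a/45$.*

*Proof.* Let $y\in M(\omega)$ be nearest to $x$, so that $|y|\le a/15$. Let $u$ minimize $|u-y|+2d(u,H)$ on $M(\omega)$. Then $|u-y|\le2d(y,H)$. It follows that $|u|\le a/5$ and $|u-x|\le3|y-x|$. It remains to show that $u\in H$.

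Otherwise we may assume $\langle u,v\rangle<0$. Take $q\in M(\omega)$ with $|q-v|\le a/10$. Then $|q-u|\le1.3a$ and $\langle q-u,v/a\rangle\ge0.9a$. For small $t>0$, (3) gives $u'\in M(\omega)$ within $ta/10$ of $u+t(q-u)$. Therefore

$$|u'-y|\le|u-y|+1.4\,ta,\qquad d(u',H)\le d(u,H)-0.8\,ta.$$

This contradicts the choice of $u$. ∎

The next two lemmas use the following hypothesis, in which $0<\theta\le1/160$.

**(H$_\theta$)** The ball $B\subset R^r$ has radius $R\le1$. The map $M$ is $(L,K)$-semiconvex on $8B$, with $L\ge\max(1,K)$. Its values are nonempty compact subsets of $\{|x|\le\rho\}$, where $0<\rho\le L\varphi(R)$ and $K\sigma(\rho)\le\theta$.

In these lemmas, $C,C_0,C_1,C_2$ denote constants depending only on $r,s,\sigma,L$.

**Lemma 2.3.** *Assume (H$_\theta$). Let $0<\varepsilon\le\rho$ and $w(\omega)=\operatorname{diam}M(\omega)+\varepsilon$. There are $C_1,C_2$ such that the function $\delta$ defined by $C_1\varphi(\delta(\omega))=w(\omega)$ is at most $R/(4r)$, and the following hold for every $\omega_*\in\frac32B$, with $\delta_*=\delta(\omega_*)$.*

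*(i) If $|\omega-\omega_*|\le\delta_*$, then $w(\omega)/w(\omega_*)$ and $\delta(\omega)/\delta_*$ lie in $[1/5,5]$.*

*(ii) There are an affine map $\ell$ and a vector $v$, with $2|v|=\operatorname{diam}M(\omega_*)$, such that*

$$|x-\ell(\omega)|\le C_2\varphi(\delta_*+|\omega-\omega_*|)\qquad(\omega\in2B,\ x\in M(\omega)),\tag{4}$$

$$d(\ell(\omega)\pm v,M(\omega))\le C_2\,w(\omega_*)\,|\omega-\omega_*|/\delta_*\qquad(|\omega-\omega_*|\le\delta_*).\tag{5}$$

*Proof.* Let $\omega,\omega'\in6B$ and $x\in M(\omega)$. Prolong the segment $[\omega,\omega']$ by the length $R$ beyond $\omega'$. Apply (3) to $x$ and any point over the new endpoint. The weight of that endpoint is at most $|\omega-\omega'|/R$, so

$$d(x,M(\omega'))\le\frac{|\omega-\omega'|}{R}\big[2\rho+L\varphi(13R)+K\varphi(2\rho)\big]\le C|\omega-\omega'|.\tag{6}$$

Next let $\omega,\omega'\in2B$, and let $x_1,x_2$ realize the diameter of $M(\omega)$. By (6), some $x_3\in M(2\omega'-\omega)$ satisfies $|x_3-x_1|\le C|\omega-\omega'|$. By (1) and (3), both points $(x_i+x_3)/2$, $i=1,2$, lie within $C\varphi(|\omega-\omega'|)+K\varphi(w(\omega))$ of $M(\omega')$. Since $w\le3\rho$, we have $K\varphi(w)\le3\theta w$. Thus

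$$w(\omega')\ge(\tfrac12-6\theta)w(\omega)-C\varphi(|\omega-\omega'|),$$

and so

$$w(\omega)\le4w(\omega')+C_0\varphi(|\omega-\omega'|).\tag{7}$$

Take $C_1=\max(5C_0,48Lr^2)$. Then (1) gives $\delta\le R/(4r)$, and (7), used in both directions, gives (i).

Let $t\ge\delta_*$, and let $\omega,\omega'\in2B$ lie within $t$ of $\omega_*$. By (6), any $x\in M(\omega)$ and $x'\in M(\omega')$ satisfy $|x-x'|\le Ct+w(\omega_*)\le Ct$. Hence every $x''\in M(\omega_\lambda)$ satisfies

$$|x''-x_\lambda|\le C\lambda(1-\lambda)\varphi(t)+w(\omega_\lambda).\tag{8}$$

Let $T\subset2B$ be a regular simplex with center $\omega_*$ and inradius $\delta_*$; its circumradius is $r\delta_*$. Choose an affine $\ell$ whose value at each vertex belongs to the value of $M$ there. By (7), $w\le C\varphi(\delta_*)$ on $T$. Induction on the dimension of the faces, using (8), gives

$$|x-\ell(\omega)|\le C\varphi(\delta_*)\qquad(\omega\in T,\ x\in M(\omega)).$$

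Now let $\omega\in2B$ with $t=|\omega-\omega_*|>\delta_*$, and put $\omega'=\omega_*-\delta_*(\omega-\omega_*)/t\in T$. The point $\omega_*$ is a convex combination of $\omega'$ and $\omega$ in which $\omega$ has weight $\lambda=\delta_*/(\delta_*+t)$. For $x\in M(\omega)$, (8) yields

$$\lambda|x-\ell(\omega)|\le C\varphi(\delta_*)+C\lambda\varphi(t).$$

As $\varphi(\delta_*)/\lambda\le2\varphi(t)$, we obtain (4).

Adding to $\ell$ a constant of size at most $C\varphi(\delta_*)$, we arrange that $\ell(\omega_*)\pm v$ are two points realizing the diameter of $M(\omega_*)$. Write $\omega=(1-\lambda)\omega_*+\lambda\omega'$ with $|\omega'-\omega_*|=\delta_*$, and take $x'\in M(\omega')$. Then

$$(1-\lambda)(\ell(\omega_*)\pm v)+\lambda x'=\ell(\omega)\pm v+\lambda(x'-\ell(\omega')\mp v).$$

By (3), the left side is within $C\lambda\varphi(\delta_*)$ of $M(\omega)$. By (4), the last term has norm at most $C\lambda\varphi(\delta_*)$. This proves (5). ∎

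**Lemma 2.4.** *There is $\theta=\theta(r,s)\in(0,1/160]$ such that every map satisfying (H$_\theta$) has a selection $x$ on $B$ with $\|x\|\le C$.*

*Proof.* We use induction on $s$, the case $s=0$ being trivial. For each $\varepsilon\in(0,\rho]$ we construct a map $c$ on $B$ with $d(c(\omega),M(\omega))\le\varepsilon$ and $\|c\|\le C$. The Arzelà–Ascoli theorem then gives the selection.

*Step 1: a covering.* Take $w,\delta$ from Lemma 2.3, and let $0<\kappa\le1/64$. By the Vitali covering lemma, $\frac32B$ is covered by balls $B_j$, with centers $\omega_j\in\frac32B$ and radii $r_j=\kappa\delta(\omega_j)$, such that the balls $\frac15B_j$ are disjoint. The family is finite because $w\ge\varepsilon$. Write $w_j,\delta_j,\ell_j,v_j$ for the objects of Lemma 2.3 at $\omega_j$.

If $32B_i$ meets $32B_j$, then $r_i/r_j$ and $w_i/w_j$ lie in $[1/5,5]$. By comparison of volumes, each $32B_j$ meets at most $N$ of the balls $32B_i$, itself included, where $N$ depends only on $r$. Divide the indices into $N$ classes so that the balls $32B_j$ in each class are disjoint.

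We now fix the constants:

$$\eta=\frac{10^{-5}}{N6^N},\qquad \theta(r,s)=\min\Big\{\frac{\eta}{10s},\frac{\theta(r,s-1)}{96}\Big\},\qquad \kappa=\min\Big\{\frac1{64},\frac{\eta}{64C_2}\Big\}.$$

*Step 2: an approximate selection.* Let $\chi_j$ be rescaled copies of a fixed smooth function with values in $[0,1]$, equal to $1$ on $16B_j$ and supported in $32B_j$. On $\frac32B$ put

$$p_j=\frac{\chi_j}{\sum_i\chi_i},\qquad c_0=\sum_jp_j\ell_j,\qquad h_0=\eta\sum_jp_jw_j.$$

We claim that $\|c_0\|+\|h_0\|\le C$. Let $t=\delta_i+\delta_j+|\omega_i-\omega_j|$. By (4), $|\ell_i-\ell_j|\le C\varphi(t)$ on the ball of radius $t/7$ about $\omega_j$, which lies in $2B$. Hence $|D\ell_i-D\ell_j|\le C\sigma(t)$. Also $|\ell_j|\le C\varphi(R)$ on $2B$, so $|D\ell_j|\le C$.

Differentiating $c_0-\ell_j=\sum_ip_i(\ell_i-\ell_j)$ gives

$$|Dc_0-D\ell_j|\le C\sigma(r_j),\qquad|D^2c_0|\le C\sigma(r_j)/r_j\qquad\text{on }2B_j\cap\tfrac32B.$$

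Let $\omega\in B_i$ and $\omega'\in B_j$, with $r_i\le r_j$. If $|\omega-\omega'|\le r_j$, use the second bound and the concavity of $\sigma$. Otherwise use the first bound and $t\le C|\omega-\omega'|$. In both cases $|Dc_0(\omega)-Dc_0(\omega')|\le C\sigma(|\omega-\omega'|)$. The same argument, with the constants $w_j$ in place of $\ell_j$, applies to $h_0$.

By (5), every point

$$\sum_ip_i(\omega)(\ell_i(\omega)+t_iv_i),\qquad|t_i|\le1,$$

lies within $h_0(\omega)/2$ of the convex hull of $M(\omega)$. By Carathéodory's theorem and $s$ applications of (3), every point of that hull lies within

$$sK\varphi(w(\omega))/4\le s\theta w(\omega)\le h_0(\omega)/2$$

of $M(\omega)$. Since $p_j\ge1/N$ on $16B_j$, we conclude that

$$d(c_0,M)\le h_0\ \text{ on }\tfrac32B,\qquad d(c_0\pm v_j/N,M)\le h_0\ \text{ on }16B_j\cap\tfrac32B.\tag{9}$$

*Step 3: corrections.* Call $j$ *active* if $B_j$ meets $B$ and $\operatorname{diam}M(\omega_j)\ge\varepsilon$. For active $j$ put $a_j=|v_j|/N$. Then

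$$16B_j\subset\tfrac32B,\qquad\frac{w_j}{4N}\le a_j\le\min(\rho,w_j),\qquad h_0\le5\eta w_j\le20N\eta a_j\ \text{ on }16B_j.$$

For $n=0,\dots,N$ we construct $c_n,h_n$ on $\frac32B$ such that $\|c_n\|+\|h_n\|\le C$,

$$d(c_n,M)\le h_n\le6^nh_0,\qquad|c_n-c_0|\le2\cdot6^nh_0,\tag{10}$$

and $h_n=0$ on the active balls of the first $n$ classes.

Suppose this is done for some $n<N$, and let $j$ be active and in class $n+1$. By (9), (10) and the choice of $\eta$, on $16B_j$ we have

$$d(\pm v_j/N,M-c_n)\le a_j/10,\qquad d(0,M-c_n)\le h_n\le a_j/675.$$

The map $M-c_n$ is $(C,4K)$-semiconvex, and $4K\sigma(2a_j)\le8\theta\le1/20$. Apply Lemma 2.2, and then Lemma 2.1 with the radius $a_j/45$ and the function $3h_n$. They show that

$$M_j(\omega)=\{y\in v_j^\perp:\ c_n(\omega)+y\in M(\omega),\ |y|\le6h_n(\omega)\}$$

has nonempty compact values and is $(C,96K)$-semiconvex on $16B_j$.

Its values lie in $\{|y|\le a_j\}$, where $a_j\le C\varphi(2r_j)$ and $96K\sigma(a_j)\le\theta(r,s-1)$. The induction hypothesis, applied in the space $v_j^\perp$, gives a selection $y_j$ of $M_j$ on $2B_j$ with $\|y_j\|\le C$.

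Let $\xi_j$ be rescaled copies of a fixed smooth function with values in $[0,1]$, equal to $1$ on $B_j$ and supported in the interior of $2B_j$. Summing over the active indices of class $n+1$, put

$$c_{n+1}=c_n+\sum\xi_jy_j,\qquad h_{n+1}=6\Big(1-\sum\xi_j\Big)h_n.$$

On $2B_j$ the point $c_n+y_j$ belongs to $M$, so

$$d(c_{n+1},M)\le(1-\xi_j)|y_j|\le h_{n+1}.$$

Outside these balls $c_{n+1}=c_n$ and $h_{n+1}=6h_n$. Thus (10) holds for $n+1$, and $h_{n+1}$ vanishes where required.

To bound the norms, note that $|y_j|\le C\varphi(r_j)$ and $\|y_j\|\le C$ imply $|Dy_j|\le C\sigma(r_j)$ on $2B_j$, by Taylor's formula. The product rule and the concavity of $\sigma$ then give $\|\xi_jy_j\|\le C$. Likewise $\|\xi_jh_n\|\le C$. The supports are disjoint, so the sums obey the same bounds up to a factor $2$.

Finally, $c_N(\omega)\in M(\omega)$ on every active ball. Any other point of $B$ lies in a ball $B_j$ with $w_j<2\varepsilon$, and there $d(c_N,M)\le10\cdot6^N\eta\varepsilon\le\varepsilon$. So $c=c_N$ has the required properties. ∎

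*Proof of Theorem 2.1.* Let $\theta=\theta(r,s)$.

(a) Choose $\rho\le\varepsilon$ so that $M-x_0$ is $(L,K)$-semiconvex within $\rho$ near $\omega_0$ and $8K\sigma(2\rho)\le\theta$. Take a ball $B$ about $\omega_0$, of radius at most $1$, such that this holds on $8B$ and $d(x_0,M(\omega))\le\rho/5$ there. Apply Lemma 2.1 with $h=\rho/5$. After enlarging $L$, the resulting map satisfies (H$_\theta$), and Lemma 2.4 applies.

(b) By the continuity of $f$, we can cover $\Omega$ by balls $B_1,B_2,\dots$, of radius at most $1/2$, with the following properties. The balls $16B_j$ form a locally finite family in $\Omega$. Inequality (3) holds, with constants $L_j,K_j$, for the graph points over $16B_j$ with $|x-f(\omega)|\le2\rho_j$. Here $\rho_j>0$ is taken so small that $32K_j\sigma(2\rho_j)\le\theta$.

Let $n(\omega)$ be the number of balls $2B_j$ containing $\omega$. Choose a smooth $h_0>0$ such that

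$$5\cdot2^{n(\omega)}h_0(\omega)\le\min(\varepsilon(\omega),\rho_j)\qquad\text{whenever }\omega\in16B_j.$$

Start with $h=h_0$ and a smooth $c$ satisfying $|c-f|\le h_0$. We treat the balls one at a time and maintain the inequalities

$$d(c,M)\le h\le2^nh_0,\qquad|c-f|\le2^{n+1}h_0,$$

where $n$ counts the treated balls $2B_j$ containing the point.

At step $j$, Lemma 2.1 applies to $M-c$ on $16B_j$, with the radius $\rho_j$ and the function $h$. Lemma 2.4 then gives a $C^{1,\sigma}$ map $y$ on $2B_j$ with $c+y\in M$ and $|y|\le2h$. With $\xi_j$ as above, replace $c$ by $c+\xi_jy$ and $h$ by $(1-\xi_j)(1+4\xi_j)h$. The inequalities persist, because

$$d(c+\xi_jy,M)\le\min\{1+2\xi_j,\ 2(1-\xi_j)\}\,h\le(1-\xi_j)(1+4\xi_j)h\le2h.$$

The process is locally finite and makes $h$ vanish everywhere. The resulting $c$ is the desired selection. The last assertion follows from Michael's theorem [15], which gives a continuous selection of every lower semicontinuous map with nonempty closed convex values. ∎

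**Corollary 2.1.** *(a) Let $\Omega$ be convex and let $M$ have nonempty compact convex values. Suppose that the support functions $h_u(\omega)=\max_{x\in M(\omega)}\langle u,x\rangle$ satisfy*

$$(1-\lambda)h_u(\omega)+\lambda h_u(\omega')-h_u(\omega_\lambda)\le L\lambda(1-\lambda)\varphi(|\omega-\omega'|)$$

*for all unit vectors $u$. Then $M$ has a $C^{1,\sigma}$ selection on $\Omega$.*

*(b) Every continuous map from $\Omega$ to a closed set $X\subseteq R^s$ of positive reach is a uniform limit of $C^{1,1}$ maps with values in $X$.*

*Proof.* (a) Since $d(x,M(\omega))=\max_{|u|=1}(\langle u,x\rangle-h_u(\omega))_+$, inequality (3) holds with $K=0$. Repeated use of (3) bounds $d(0,M(\omega))$ on any simplex in $\Omega$. One more use gives $d(x_0,M(\omega))=O(|\omega-\omega_0|)$ for $x_0\in M(\omega_0)$. So $M$ is lower semicontinuous, and Theorem 2.1(b) applies.

(b) Let $0<\rho<\operatorname{reach}X$, and let $x,x'\in X$ with $|x-x'|\le\rho$. Let $q\in X$ be nearest to $x_\lambda$, and put $e=|x_\lambda-q|$. By [2, Theorem 4.8],

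$$\langle x_\lambda-q,y-q\rangle\le e|y-q|^2/(2\rho)\qquad(y\in X).$$

Averaging over $y=x,x'$ gives $2\rho e\le e^2+\lambda(1-\lambda)|x-x'|^2$. As $e\le\rho$, the constant map $M=X$ satisfies (3) locally with $\sigma(t)=t$. Apply Theorem 2.1(b). ∎

## 3. Differentiability of feasible and optimal solutions

Let $Q$ be a closed convex subset of a Banach space $Y$, let $F:\Omega\times R^s\to Y$, and put

$$M(\omega)=\{x\in R^s:F(\omega,x)\in Q\}.$$

This includes finite, semi-infinite and conic systems. We call the system *stable* at a point $(\omega_0,x_0)$ of the graph if, for some $\gamma>0$,

$$d(x,M(\omega))\le\gamma\,d(F(\omega,x),Q)\qquad\text{for all }(\omega,x)\text{ near }(\omega_0,x_0).\tag{11}$$

This property is called Robinson stability in [5].

**Theorem 3.1.** *Let $F$ be of class $C^{1,\sigma}$.*

*(a) If the system is stable at $(\omega_0,x_0)$, then $M$ has $C^{1,\sigma}$ selections on neighborhoods of $\omega_0$, with values arbitrarily close to $x_0$.*

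*(b) If it is stable at every point of the graph, then every continuous selection on $\Omega$ is a uniform limit of $C^{1,\sigma}$ selections. If, in addition, all values are nonempty and convex, a $C^{1,\sigma}$ selection on $\Omega$ exists.*

*The same statements hold with $C^1$ in place of $C^{1,\sigma}$.*

*Proof.* Let $z=(\omega,x)$ and $z'=(\omega',x')$ be graph points near a point of stability. The point $(1-\lambda)F(z)+\lambda F(z')$ belongs to $Q$. Hence (2) and (11) give

$$d(x_\lambda,M(\omega_\lambda))\le\gamma\|F\|\lambda(1-\lambda)\varphi(|z-z'|).$$

By (1), $M$ is semiconvex at that point. Moreover,

$$d(x_0,M(\omega))\le\gamma|F(\omega,x_0)-F(\omega_0,x_0)|\to0.$$

Theorem 2.1 now applies. For $C^1$ data, choose $\sigma$ as explained after (2). ∎

Stability cannot be replaced by Lipschitz continuity of $M$. Extend the coefficients of the linear system

$$-t^2\le x\le t^2,\qquad e^{-1/t^2}x=e^{-1/t^2}\,t^2\sin(1/t)$$

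by zero at $t=0$. They are then $C^\infty$, while the unique solution $t^2\sin(1/t)$ is Lipschitz but not $C^1$.

For an objective function $f$, the marginal function and the solution map are

$$m(\omega)=\inf\{f(\omega,x):x\in M(\omega)\},\qquad S(\omega)=\{x\in M(\omega):f(\omega,x)=m(\omega)\}.$$

We say that the minima are *uniformly sharp* at $(\omega_0,x_0)$, where $x_0\in S(\omega_0)$, if $m$ is finite near $\omega_0$ and, for some $\gamma>0$,

$$d(x,S(\omega))\le\gamma\big[d(F(\omega,x),Q)+(f(\omega,x)-m(\omega))_+\big]$$

for all $(\omega,x)$ near $(\omega_0,x_0)$.

**Corollary 3.1.** *Let $f$ and $F$ be $C^{1,\sigma}$, and let the minima be uniformly sharp at $(\omega_0,x_0)$. Then $S$ has a $C^{1,\sigma}$ selection near $\omega_0$ if and only if $m$ is $C^{1,\sigma}$ near $\omega_0$. The same holds for the class $C^1$.*

*Proof.* If $x$ is a selection, then $m(\omega)=f(\omega,x(\omega))$. Conversely, apply Theorem 3.1 to the map $(F,f-m)$ and the set $Q\times(-\infty,0]$. ∎

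**Corollary 3.2.** *Consider the linear program*

$$\min\{\langle a_0(\omega),x\rangle:\langle a_i(\omega),x\rangle\le b_i(\omega),\ i=1,\dots,p\}$$

*with $C^{1,\sigma}$ data and $S(\omega)\ne\emptyset$ on $\Omega$. Suppose that every subfamily of $a_0,\dots,a_p$ has locally constant rank. Then $S$ has a $C^{1,\sigma}$ selection on all of $\Omega$ if and only if $m$ is $C^{1,\sigma}$ on $\Omega$. The same holds for the class $C^1$.*

*Proof.* Put $b_0=m$, so that $S$ is described by the inequalities with indices $0,\dots,p$. By Theorem 3.1(b), it suffices to prove that this system is stable. We use the standard argument for Hoffman's bound [6].

Let $y$ be the projection of $x$ on $S(\omega)$. Then $x-y=\sum_{i\in I}\mu_ia_i(\omega)$, where $\mu_i\ge0$ and the constraints in $I$ are active at $y$ and linearly independent. Hence

$$|x-y|^2\le\Big(\sum_{i\in I}\mu_i\Big)\max_i\big(\langle a_i(\omega),x\rangle-b_i(\omega)\big)_+.$$

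For $\omega$ near $\omega_0$, the family $I$ is independent at $\omega_0$ as well. So $\sum\mu_i\le C|x-y|$ with a locally uniform constant, which gives (11). ∎

## 4. Selections of higher order

We now consider finitely many inequalities $g_i(\omega,x)\le0$, $i=1,\dots,p$, all active at $(\omega_0,x_0)$. Equations are written as pairs of inequalities, and we use the maximum norm on $R^p$ in (11). Let $A$ be the matrix with rows $a_i=\nabla_xg_i(\omega_0,x_0)$. Its cone of *singular multipliers* is

$$\Lambda=\{\mu\in R^p:\mu\ge0,\ A^T\mu=0\}.$$

The cone is *simplicial* if it is generated by linearly independent vectors. This includes $\Lambda=\{0\}$, which is the Mangasarian–Fromovitz condition.

**Theorem 4.1.** *Let $A$ be a $p\times s$ matrix.*

*(a) Suppose that $\Lambda$ is simplicial, and let $1\le k\le\infty$. Then every $C^k$ system that is stable at $(\omega_0,x_0)$ and has matrix $A$ there has a $C^k$ solution near $\omega_0$.*

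*(b) Suppose that $\Lambda$ is not simplicial. Then there is a homogeneous quadratic map $b:R^2\to R^p$ such that $Ax\le b(\omega)$ is solvable for every $\omega$ but has no $C^2$ solution near $0$. Moreover, for every modulus $\tau$ there is a $C^\infty$ map $b:R\to R^p$, with $b(0)=0$, such that $Ax\le b(t)$ is solvable for every $t$ but has no solution near $0$ whose second derivative has modulus of continuity $O(\tau)$.*

The systems in (b) are stable by Hoffman's bound. Thus all stable $C^\infty$ systems with matrix $A$ have local $C^3$ solutions exactly when $\Lambda$ is simplicial. With at least two parameters, the same holds for $C^2$ solutions.

Two lemmas prepare the proof of (b). The algebraic obstruction behind them is related to the gap between the two matrix versions of a nonsimplicial polyhedral cone [7]; we give a direct construction. For $I\subseteq\{1,\dots,p\}$, let

$$V_I=\{\nu\in R^p:A^T\nu=0,\ \nu_i=0\text{ for }i\notin I\}.$$

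If $\mu\in\Lambda$ has support $I$ and $\nu\in V_I$, then $\mu\pm t\nu\in\Lambda$ for small $t$.

**Lemma 4.1.** *If $\Lambda$ is not simplicial, there are $\mu,\mu'\in\Lambda$ whose supports $I,J$ satisfy $V_I+V_J\ne V_{I\cup J}$.*

*Proof.* Suppose that equality always holds. Choose one generator $\mu^j$ for each extreme ray. If $I$ is the support of $\mu^j$, then $V_I$ is the line through $\mu^j$. By induction, if $I$ is the union of the supports of several generators, then $V_I$ is their span.

Take a minimal linear dependence among the generators. Since they are nonnegative and nonzero, it has the form

$$\sum_{j\in P}t_j\mu^j=\sum_{j\in P'}t_j\mu^j,$$

with $t_j>0$ and $P,P'$ disjoint and nonempty. For $j\in P'$, the support of $\mu^j$ lies in the union of the supports indexed by $P$. So $\mu^j$ lies in the span of those generators, and minimality gives $P'=\{j\}$. This contradicts the extremality of $\mu^j$. ∎

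**Lemma 4.2.** *If $\Lambda$ is not simplicial, there are a homogeneous quadratic map $q:R^2\to R^p$ and a number $c>0$ with the following properties. The system $Ax\le q(u,v)$ is solvable for all $(u,v)$. For every $\varepsilon>0$ and every $C^2$ solution of $Ax(t)\le q(t,\varepsilon-t)$ on $[0,\varepsilon]$, the oscillation of $x''$ is at least $c$.*

*Proof.* Take $\mu,\mu',I,J$ from Lemma 4.1. Choose $\beta\in R^p$ orthogonal to $V_I+V_J$, and $\nu\in V_{I\cup J}$, with $\langle\nu,\beta\rangle\ne0$. There are $x_I,x_J\in R^s$ such that $Ax_I$ agrees with $\beta$ on $I$ and $Ax_J$ agrees with $\beta$ on $J$. Scale $\beta,x_I,x_J$ so that all coordinates of $\beta-Ax_I$ and $\beta-Ax_J$ lie in $[-1,1]$. Put

$$q_i(u,v)=uv\,\beta_i+u^2\,\mathbf 1_{i\notin I}+v^2\,\mathbf 1_{i\notin J}.$$

Then $uv\,x_I$ is a solution when $|v|\le|u|$, and $uv\,x_J$ is a solution when $|u|\le|v|$.

Now let $u=t$ and $v=\varepsilon-t$. For a $C^2$ solution $x$, put $y=q-Ax\ge0$. The function $\langle\mu,y\rangle=\langle\mu,q\rangle$ is a multiple of $v^2$. Hence $y_i$ and $y_i'$ vanish at $\varepsilon$ for $i\in I$. In the same way they vanish at $0$ for $i\in J$.

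Let $\eta$ be the largest oscillation of the functions $y_i''$. By Taylor's formula, each $y_i$ with $i\in I\cup J$ differs by at most $\eta\varepsilon^2/2$ from a multiple of $u^2$ or of $v^2$. The functional

$$E(y)=4y(\varepsilon/2)-y(0)-y(\varepsilon)$$

annihilates $u^2$ and $v^2$, and $E(uv)=\varepsilon^2$. Applying it to $\langle\nu,y\rangle=\langle\nu,q\rangle$, we find

$$|\langle\nu,\beta\rangle|\le3\eta\sum_i|\nu_i|.$$

Since $y''+Ax''$ is constant, the oscillation of $x''$ has a positive lower bound independent of $\varepsilon$. ∎

*Proof of Theorem 4.1.* (a) Let $\mu^1,\dots,\mu^n$ be independent generators of $\Lambda$, and let $I$ be the union of their supports. Then $V_I$ is their span.

For each $j$ there is an index $i(j)$ at which $\mu^j$ is positive and all other generators vanish. Otherwise $\sum_{l\ne j}\mu^l-t\mu^j$ would lie in $\Lambda$ for small $t>0$, contrary to independence. Put $I'=I\setminus\{i(1),\dots,i(n)\}$. Then $V_{I'}=\{0\}$, so the rows $a_i$, $i\in I'$, are independent.

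There is a vector $e$ with $\langle a_i,e\rangle=0$ for $i\in I$ and $\langle a_i,e\rangle<0$ for $i\notin I$. If not, Motzkin's alternative gives $\nu\in\ker A^T$ whose coordinates outside $I$ are nonnegative and not all zero. Adding a large multiple of $\sum\mu^j$ would give an element of $\Lambda$ not supported in $I$.

We claim that every point $(\omega,x)$ close enough to $(\omega_0,x_0)$ and satisfying

$$g_i(\omega,x)=0\quad(i\in I'),\qquad g_i(\omega,x)\le0\quad(i\notin I)\tag{12}$$

is feasible. Otherwise $\Delta=\max_ig_i(\omega,x)$ is positive and is attained at some $i(j)$. Stability gives $x'\in M(\omega)$ with $|x'-x|\le\gamma\Delta$. The function $G=\sum_i\mu^j_ig_i$ satisfies

$$G(\omega,x)=\mu^j_{i(j)}\Delta,\qquad G(\omega,x')\le0.$$

Thus $|\nabla_xG|\ge\mu^j_{i(j)}/\gamma$ somewhere between $x$ and $x'$. This is impossible near $(\omega_0,x_0)$, since $\nabla_xG(\omega_0,x_0)=0$.

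The vector $e$ is tangent at $x_0$ to the manifold $\{x:g_i(\omega_0,x)=0,\ i\in I'\}$. So this manifold contains points $x_1$ arbitrarily close to $x_0$ with $g_i(\omega_0,x_1)<0$ for all $i\notin I$. The classical implicit function theorem gives a $C^k$ map $x(\omega)$, with $x(\omega_0)=x_1$, that satisfies (12) near $\omega_0$. By the claim it is a solution.

(b) For two parameters take $b=q$. If there were a $C^2$ solution near $0$, its second derivative along the segment from $(0,\varepsilon)$ to $(\varepsilon,0)$ would have oscillation tending to $0$ with $\varepsilon$. This contradicts Lemma 4.2.

For one parameter, take smooth functions $\chi_n\ge0$ with disjoint supports in $(0,1)$ shrinking to $0$, such that $\chi_n=1$ near a point $t_n$. Put

$$b(t)=\sum_nk_n\chi_n(t)\,q(t-t_n,\ \varepsilon_n-t+t_n).$$

First choose $k_n>0$ so that the $n$th term has $C^n$ norm at most $2^{-n}$ for every $\varepsilon_n\in(0,1]$. Then choose $\varepsilon_n$ so that $\chi_n=1$ on $[t_n,t_n+\varepsilon_n]$ and $\tau(\varepsilon_n)\le k_n/n$.

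The map $b$ is $C^\infty$, and the system is solvable for every $t$. By Lemma 4.2, for any $C^2$ solution near $0$ and all large $n$, the oscillation of $x''$ on $[t_n,t_n+\varepsilon_n]$ is at least $ck_n\ge cn\tau(\varepsilon_n)$. This proves (b). ∎

One case is not settled here: whether every stable finite system with $C^2$ data and a single parameter has a local $C^2$ solution. For linear systems with a constant matrix this follows from elimination and the Riesz interpolation property of $C^2(R)$; see [9].
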